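# Robust Trajectory Convergence Implies Coordinate-wise Decrease of a Smooth Energy Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study trajectories in which each coordinate moves against the corresponding entry of a vector field $F$, at an arbitrary speed of its own. Such trajectories are known to converge when $F$ is the gradient of a suitable energy function. We prove a converse, valid for every continuous $F$ on every compact set. All trajectories converge, robustly to vanishing errors, if and only if there is a $C^\infty$ energy whose partial derivatives have exactly the signs of the entries of $F$, and there is no continuum along which motion is unconstrained. The same condition characterizes the convergence of asynchronous iterations with unrelated vanishing step sizes, vanishing bias and summable noise. We also show that robust convergence persists under $C^1$ perturbations when it holds for all linearized subsystems. In particular, on a compact set, every field $C^1$-close to the gradient of a smooth strongly convex function has an exact energy of its own. We apply this to anchored formations with slightly inconsistent target distances.

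## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and let $y$ be a bounded trajectory about which we know only that

$$\dot y_i(t)\,F_i(y(t))\le 0,\qquad i=1,\dots,n. \tag{1}$$

The field tells each coordinate which way it may move. It says nothing about speeds, and a coordinate may pause or stop for good. We ask for which $F$ this information forces $y$ to converge.

Hendrickx, Gerencsér and Fidan [9] proved convergence when $F$ is the gradient of a positive definite quadratic form. Hendrickx and Gerencsér [8] treated gradients of more general energies, including strongly convex ones. In a multi-agent system, however, $F$ is a gradient only if the interactions are exactly reciprocal. Moreover, some fields far from gradients force convergence for apparently unrelated reasons, such as contraction in the maximum norm [18].

We show that an energy is always present. If (1) forces convergence on a compact set, robustly to vanishing errors, then on this set (1) is the same condition as $\dot y_i\,\partial_iV(y)\le0$ for some $C^\infty$ function $V$. Conversely, such a $V$ yields robust convergence unless there is one explicit obstruction, which we call a neutral set. No convexity, stability or differentiability of $F$ is assumed, and the coordinates may be vector-valued.

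Classical converse Lyapunov theorems for differential inclusions [6] concern an asymptotically stable point or set, whereas under (1) every point is a possible limit. Conley's theorem [7] and its use in stochastic approximation [2] are closer, and essentially give our Theorem 1 when there is a single vector-valued coordinate. Bernard and Suhr [3] extended Conley's theory to cone fields. Their cones either lie in an open half-space or are the whole space. A point where just one $F_i$ vanishes is therefore singular for them, and their Lyapunov functions have zero gradient there. We need the other partial derivatives to keep their strict signs at exactly these points.

For asynchronous computation, Tsitsiklis [17] gave Lyapunov-type necessary and sufficient conditions for convergence to a common fixed point of finitely many operators, without a smooth energy. Linear desynchronized systems were studied in [10,11], and [11] is a linear, discrete-time precursor of our Corollary 4. The theory of asynchronous stochastic approximation typically assumes comparable update frequencies [4,20], or a contraction or monotonicity property [18]. Finally, a finite game has a generalized ordinal potential exactly when all its improvement paths terminate [13], and dynamics in near-potential games reach approximate equilibria [5]. Theorem 2 is a continuous counterpart of the first fact, for infinitesimal deviations. Corollary 4 gives exact convergence near nondegenerate gradient fields.

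The results are stated in Section 2. Section 3 examines their hypotheses and corrects a statement of [8] on nonconvex energies. Section 4 treats a formation control problem. The proofs are in Sections 5 and 6, and Section 7 lists open questions.

## 2 Main results

We work in $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_n}$ with the Euclidean norm, and call the blocks $x_1,\dots,x_n$ *coordinates*. The *scalar case* is $d_1=\dots=d_n=1$. We write $\nabla_i$ for the gradient with respect to $x_i$, and $x_I$, $F_I$, $\nabla_I$ for sets $I$ of coordinates. Throughout, $F:\mathbb R^d\to\mathbb R^d$ is continuous and $K\subset\mathbb R^d$ is compact. A *trajectory* is a continuous map from an interval to $\mathbb R^d$.

For $\epsilon\ge0$, a trajectory $y$ is *$\epsilon$-admissible* if it stays within distance $\epsilon$ of $K$ and, for every $i$, every unit vector $\sigma\in\mathbb R^{d_i}$ and all $s<t$,

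$$\langle\sigma,F_i(y)\rangle>\epsilon\ \text{ on }[s,t]\quad\Longrightarrow\quad\langle\sigma,y_i(t)-y_i(s)\rangle\le\epsilon. \tag{2}$$

We say *admissible* for $0$-admissible. In the scalar case, an absolutely continuous trajectory in $K$ is admissible exactly when (1) holds almost everywhere. A trajectory on $[0,\infty)$ is *asymptotically admissible* if, for every $\epsilon>0$, it is $\epsilon$-admissible from some time on.

An *asynchronous iteration* is a sequence $z^k$ with $\operatorname{dist}(z^k,K)\to0$ and

$$z_i^{k+1}=z_i^k-\gamma_i^k\big(F_i(z^k)+\beta_i^k\big)+e_i^k, \tag{3}$$

where $\gamma_i^k\ge0$, $\gamma^k\to0$, $\beta^k\to0$, and the series $\sum_ke^k$ converges. The step sizes of different coordinates are unrelated, and their sums need not diverge.

A *$\delta$-fluctuation* of $y$ is a compact time interval whose image has diameter at least $\delta$. Let $N_\delta(y)$ be the supremum of the number of $\delta$-fluctuations with disjoint interiors. A trajectory on $[0,\infty)$ converges exactly when $N_\delta(y)<\infty$ for all $\delta>0$.

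**Definition 1** *An **energy** for $F$ on $K$ is a function $V\in C^\infty(\mathbb R^d)$ such that, for all $x\in K$ and all $i$,*

$$\langle\nabla_iV(x),F_i(x)\rangle>0\ \text{ if }F_i(x)\ne0,\qquad \nabla_iV(x)=0\ \text{ if }F_i(x)=0.$$

*A **neutral set** is a connected set $C\subset K$ with more than one point such that, for every $i$, either $x_i$ is constant on $C$ or $F_i=0$ on $C$.*

In the scalar case, $V$ is an energy when $\operatorname{sign}\partial_iV=\operatorname{sign}F_i$ on $K$ for all $i$.

**Theorem 1** *For every continuous $F$ and every compact $K$, the following are equivalent.*

*(a) Every asynchronous iteration converges.*

*(b) Every asymptotically admissible trajectory converges.*

*(c) For every $\delta>0$ there are $\epsilon>0$ and $N<\infty$ such that $N_\delta(y)\le N$ for every $\epsilon$-admissible $y$.*

*(d) $F$ has an energy on $K$, and there is no neutral set.*

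When these conditions hold, we call $F$ *convergent on $K$*.

**Remark 1** The limit $z^*$ in (a) satisfies $F_i(z^*)=0$ whenever $\sum_k\gamma_i^k=\infty$, since otherwise $z_i^k$ would be unbounded. Bounded communication delays can be absorbed in $\beta^k$. Stochastic approximation corresponds to $e_i^k=\gamma_i^k\xi_i^k$, where $\xi^k$ is a martingale difference sequence with bounded conditional variance and the step sizes are predictable and square-summable. Then $\sum_k e^k$ converges almost surely, so (a) applies to almost every sample path that approaches $K$.

Under a finiteness assumption, the existence of an energy can be read off the error-free trajectories.

**Assumption 1** *For every nonempty $I$ and every value of the coordinates outside $I$, the equation $F_I(x)=0$ has finitely many solutions in $K$.*

This excludes neutral sets: take for $I$ the coordinates that are not constant on such a set.

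**Theorem 2** *Under Assumption 1, $F$ has an energy on $K$ if and only if every admissible trajectory $y:\mathbb R\to K$ has limits as $t\to+\infty$ and as $t\to-\infty$.*

The trajectories in Theorem 2 are only required to be continuous.

We next perturb the field. For $F\in C^1$, a *linearized subsystem at $p\in K$* is a block matrix $A=\frac{\partial F_I}{\partial x_I}(p)$, where $I\neq\emptyset$ and $F_I(p)=0$. We call $A$ convergent if the field $w\mapsto Aw$ is convergent on the closed unit ball. By scaling, it is then convergent on every compact set. It is also invertible, because a segment in its kernel would be neutral.

**Theorem 3** *Let $F\in C^1$ be convergent on $K$, and let $U$ be an open neighborhood of $K$.*

*(i) If all linearized subsystems are convergent, then every $C^1$ field sufficiently close to $F$ in the $C^1$ norm on $U$ is convergent on $K$.*

*(ii) If some linearized subsystem at an interior point of $K$ is not convergent, then there are fields arbitrarily $C^1$-close to $F$ that are not convergent on $K$.*

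We now obtain energies for two classes of fields that are not gradients.

**Corollary 4** *Let $V\in C^\infty(\mathbb R^d)$. Suppose that $\nabla^2_{II}V(p)$ is invertible whenever $p\in K$, $I\ne\emptyset$ and $\nabla_IV(p)=0$, as is the case if $\nabla^2V\succ0$ on $K$. Then every field sufficiently $C^1$-close to $\nabla V$ on a given neighborhood of $K$ is convergent on $K$, and so has an energy on $K$.*

**PROOF.** The field $\nabla V$ has the energy $V$. It satisfies Assumption 1 by the inverse function theorem and compactness, so it is convergent. A linearized subsystem $A=\nabla^2_{II}V(p)$ has the energy $\frac12\langle w,Aw\rangle$. Its principal block submatrices are invertible, because $\nabla_{I'}V(p)=0$ for all $I'\subset I$. Hence $A$ also satisfies Assumption 1 and is convergent, and Theorem 3 applies. □

**Corollary 5** *In the scalar case, let $T:\mathbb R^n\to\mathbb R^n$ be a contraction in the maximum norm. For every compact $K$ there is $V\in C^\infty$ with $\operatorname{sign}\partial_iV(x)=\operatorname{sign}(x_i-T_i(x))$ for all $x\in K$ and all $i$.*

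**PROOF.** We check (b) for $F(x)=x-T(x)$. Let $\Omega$ be the set of accumulation points of $y$, and put $l_i=\liminf y_i$ and $u_i=\limsup y_i$.

If $l_i<u_i$, then $u_i\le\max_\Omega T_i$. Otherwise $y_i$ would cross upward, infinitely often, a fixed interval lying strictly above $\max_\Omega T_i$. On late crossings $F_i(y)$ is bounded below by a positive constant, contradicting (2). Similarly, $l_i\ge\min_\Omega T_i$.

It follows that $\operatorname{diam}_\infty\Omega\le\operatorname{diam}_\infty T(\Omega)$, so $\Omega$ is a point. □

Convergence of asynchronous iterations for such $T$ is classical [18]; the new conclusion is the energy. For example, on any compact set, the Bellman residual of a finite discounted Markov decision process equals $D(x)\nabla V(x)$, with $V$ smooth and $D(x)$ a positive diagonal matrix. No regularity of $D$ is claimed.

## 3 Tightness

Neither half of condition (d) can be omitted. All examples in this section have scalar coordinates.

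**Example 1** *Let $V(x)=x_1x_2$, $F=\nabla V$ and $y(t)=(\sin t,0)$.*

This trajectory satisfies (1) and oscillates on a neutral segment, although the Hessian of $V$ is invertible everywhere. Theorem 1 of [8] asserts that the Hessian is singular at the accumulation points of any nonconvergent trajectory, so it fails as stated for nonconvex energies. Its proof deduces $Hv=0$ from $v^THv=0$. This is valid for semidefinite $H$, so the convex results of [8] are unaffected. Our proofs do not use that theorem.

It is also asked in [8] whether convergence follows from the strict condition that $\dot y_i\ne0$ implies $\dot y_i\,\partial_iV(y)<0$. Neutral sets defeat this condition too.

**Example 2** *Let $V(x)=2(x_3-x_1)-x_2(x_1+x_3)$ and $y(t)=\big(e^{-t}(\cos t-2),\ \sin t,\ 2e^{-t}\big)$ for $t\geq0$.*

We have $\dot y_1>0>\partial_1V(y)$, $\dot y_3<0<\partial_3V(y)$ and $\dot y_2\,\partial_2V(y)=-e^{-t}\cos^2t$. The strict condition holds, and $y$ is bounded but does not converge.

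**Example 3** *Let $F(x)=(x_1+ax_2,\ x_2-ax_1)$ with $a>0$, and $K=[-1,1]^2$.*

There is no neutral set, and $\dot y=-F(y)$ is exponentially stable for every $a$. For $a\ge1$, however, the boundary of $K$ traversed counterclockwise is a periodic admissible trajectory, so there is no energy.

For $a<1$, Corollary 5 provides an energy, but every energy has zero Hessian at the origin. Indeed, the sign conditions force the rows of this Hessian to be $\mu_1(1,a)$ and $\mu_2(-a,1)$ with $\mu_1,\mu_2\ge0$, and symmetry gives $\mu_1=-\mu_2$. Thus the energy in Corollary 4 cannot in general be quadratic or strongly convex, even for linear fields arbitrarily close to the identity.

## 4 Example of application

When two agents disagree on their desired distance, a formation without anchors can keep moving forever [15]. We show that an anchored rigid formation with small disagreements comes to rest, however its agents vary their speeds.

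### 4.1 System Description

Agents $1,\dots,n$ have positions $y_i$ in the plane or in space. Together with some fixed anchors, they are the nodes of an undirected graph, whose adjacency we denote by $i\sim j$. A target configuration $x^*$ defines the distances $\ell_{ij}^*=|x_i^*-x_j^*|$.

Agent $i$ uses its own gains $a_{ij}$ and desired distances $\ell_{ij}$, which need not equal $a_{ji}$ and $\ell_{ji}$. It follows

$$\dot y_i=-h_i(t)\big(G_i(y)+\beta_i(t)\big),\qquad G_i(x)=\sum_{j\sim i}a_{ij}\big(|x_i-x_j|^2-\ell_{ij}^2\big)(x_i-x_j). \tag{4}$$

Here $x_j=x_j^*$ for an anchor $j$, the error $\beta$ is measurable and tends to zero, and the $h_i\ge0$ are arbitrary locally integrable functions.

**Assumption 2** *The anchored target is infinitesimally rigid: if $v_j=0$ for all anchors and $\langle x_i^*-x_j^*,v_i-v_j\rangle=0$ for all edges, then $v=0$.*

### 4.2 Analysis using Theorems 1 and 3

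**Proposition 6** *Under Assumption 2 there is $\theta>0$, independent of the $h_i$, with the following property. If $|y(0)-x^*|$, $\sup_t|\beta(t)|$ and all $|a_{ij}-1|$, $|\ell_{ij}-\ell_{ij}^*|$ are at most $\theta$, then the solution of (4) converges. Its limit $y^*$ satisfies $G_i(y^*)=0$ whenever $\int_0^\infty h_i=\infty$.*

**PROOF.** For the nominal parameters, $G=\nabla V$ with

$$V(x)=\tfrac14\sum_{\text{edges }\{i,j\}}\big(|x_i-x_j|^2-(\ell_{ij}^*)^2\big)^2.$$

The Hessian form of $V$ at $x^*$ is $2\sum\langle x_i^*-x_j^*,v_i-v_j\rangle^2$, which is positive definite. Let $K$ be a closed ball around $x^*$ on which $\nabla^2V\succ0$, and choose $\alpha>0$ with $V>2\alpha$ on $\partial K$.

The only critical value of $V$ on $K$ is $0$. By Proposition 13 below, there is $\epsilon>0$ such that no $\epsilon$-admissible trajectory of $\nabla V$ goes from $\{V\le\alpha\}$ to $\{V\ge2\alpha\}$. For small $\theta$ we have $y(0)\in K$, $V(y(0))\le\alpha$, and $|G+\beta-\nabla V|\le\epsilon$ on $K$. Thus $y$ is $\epsilon$-admissible for $\nabla V$ while it remains in $K$, and it never reaches $\partial K$.

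Since $\beta\to0$, the trajectory is asymptotically admissible for $G$. For small $\theta$, it converges by Corollary 4. If $G_i(y^*)\neq0$ and $\int h_i=\infty$, then (4) would make $y_i$ unbounded. □

## 5 Proof of Theorem 1

### 5.1 Introduction and proof structure

We prove (c) ⇒ (b) ⇒ (a) ⇒ (d) ⇒ (c). The first implication is immediate.

For (b) ⇒ (a), let $y$ interpolate an asynchronous iteration linearly, with $y(k)=z^k$. The steps tend to zero, so $F(z^k)+\beta^k-F(y(t))\to0$ uniformly for $t\in[k,k+1]$. On a late interval where $\langle\sigma,F_i(y)\rangle>\epsilon$, the terms of (3) containing $\gamma_i^k$ therefore cannot increase $\langle\sigma,y_i\rangle$. The terms $e_i^k$ contribute at most $\epsilon$, by the Cauchy criterion. Hence $y$ is asymptotically admissible, and converges.

Section 5.2 proves (a) ⇒ (d). As in Conley's theory [7,3], we add up countably many functions attached to trapping regions. Our regions are invariant under perturbed moves of one coordinate at a time, which gives a separate inequality for each partial derivative.

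For (d) ⇒ (c), we cannot simply differentiate $V$ along an $\epsilon$-admissible trajectory, since the errors may inject an unbounded total amount of energy. We pass instead to limits of such trajectories. These limits are admissible, but may have infinite length. Section 5.3 shows that a smooth energy still decreases along them. Section 5.4 shows, by induction on $n$, that the limits exist away from the zeros of $F$, and then uses regular values of $V$ as barriers.

### 5.2 Construction of the energy

Let $K^\epsilon$ be the open $\epsilon$-neighborhood of $K$, and view each $\mathbb R^{d_j}$ as a subspace of $\mathbb R^d$. An *$\epsilon$-move* is a segment in $K^\epsilon$ from a point $x$ to $x-\lambda u$, where $\lambda\ge0$, $u\in\mathbb R^{d_j}$ for some $j$, and $|F_j-u|<\epsilon$ on the whole segment. An *$\epsilon$-staircase* is a finite, possibly empty, concatenation of $\epsilon$-moves.

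A point $p\in K$ is *recurrent* if there is $\rho>0$ such that, for every $\epsilon>0$, some $\epsilon$-staircase has both ends in the open ball $B(p,\epsilon)$ and is not contained in $B(p,\rho)$.

**Lemma 7** *Every point of a neutral set is recurrent. If there is a recurrent point, then (a) fails.*

**PROOF.** Let $p\ne q$ lie in a neutral set $C$. By connectedness, for every $\eta>0$ there is a finite chain in $C$ from $p$ to $q$ and back, with gaps smaller than $\eta$. Join consecutive points by changing one coordinate at a time. Only coordinates $j$ with $F_j=0$ on $C$ change. For small $\eta$, the corresponding segments lie in $K^\epsilon$ and satisfy $|F_j|<\epsilon/2$. They are $\epsilon$-moves with $|u|=\epsilon/2$, so $p$ is recurrent.

Now let $p$ be recurrent, and take the staircases given by $\epsilon=2^{-m}$, $m\geq1$. Cut each move into $M$ equal steps. These have the form (3), with $\gamma_j^k=\lambda/M$, $\beta_j^k=u-F_j(z^k)$ and all other step sizes and errors zero. Choose $M$ so large that the squared step sizes of the $m$th staircase sum to at most $2^{-m}$. Pass to the next staircase in one step, with $\gamma^k=0$ and $|e^k|\le2^{1-m}$. The resulting asynchronous iteration accumulates at $p$ and leaves $B(p,\rho)$ infinitely often. □

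The next statement holds for every field, convergent or not.

**Proposition 8** *There is $V\in C^\infty(\mathbb R^d)$ such that, on $K$ and for every $i$, $\langle\nabla_iV,F_i\rangle\ge0$, and $\nabla_iV=0$ wherever $F_i=0$. The inequality is strict at every nonrecurrent point where $F_i\ne0$.*

**PROOF.** Fix a nonrecurrent $p$ and an index $i$ with $F_i(p)\neq0$, and let $\sigma=F_i(p)/|F_i(p)|$. Choose $\rho,c>0$ with $\langle\sigma,F_i\rangle>c$ on $B(p,\rho)$. There is $\epsilon\in(0,\min(c,\rho))$ such that every $\epsilon$-staircase with both ends in $B(p,\epsilon)$ stays in $B(p,\rho)$. Along such a staircase $\langle\sigma,x_i\rangle$ is nonincreasing, because its moves in coordinate $i$ have $\langle\sigma,u\rangle>c-\epsilon>0$.

Let

$$H=\{x\in B(p,\epsilon):\langle\sigma,x_i-p_i\rangle<0\},$$

and let $R$ be the set of endpoints of $\epsilon$-staircases starting in $H$. Small translates of a staircase are staircases, so $R$ is open. It is bounded, and the previous paragraph gives

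$$R\cap B(p,\epsilon)=H. \tag{5}$$

Choose $r\in(0,\epsilon/2)$ such that $|F(x')-F(x)|<\epsilon/2$ whenever $x\in K$ and $|x'-x|\le2r$. Let $\psi$ be smooth, positive on $B(0,r)$ and zero elsewhere, and set $W=-\mathbf 1_R*\psi$.

Take $x\in K$, any $j$, and $u\in\mathbb R^{d_j}$ with $|u-F_j(x)|\le\epsilon/2$. If $x'\in B(x,r)$, $\lambda\geq0$ and $\lambda|u|\le r$, then the segment from $x'$ to $x'-\lambda u$ is an $\epsilon$-move. Hence $\mathbf 1_R(x'-\lambda u)\ge\mathbf 1_R(x')$. Averaging over $x'$ gives $W(x-\lambda u)\le W(x)$, so $\langle\nabla_jW(x),u\rangle\ge0$. Minimizing over $u$, we obtain

$$\langle\nabla_jW,F_j\rangle\ge\tfrac\epsilon2\,|\nabla_jW|\quad\text{on }K,\text{ for every }j. \tag{6}$$

In particular, $\nabla_jW=0$ at the points of $K$ where $F_j=0$.

By (5), the derivative of $W$ at $p$ in the direction $\sigma$ is the integral of $\psi$ over the hyperplane $\{v:\langle\sigma,v_i\rangle=0\}$. This is positive, so $\langle\nabla_iW,F_i\rangle>0$ on a neighborhood of $p$.

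For each $i$, countably many of these neighborhoods cover the nonrecurrent points where $F_i\ne0$. Enumerate all the corresponding functions as $W_1,W_2,\dots$, and choose $c_m>0$ with $c_m\|W_m\|_{C^m}\le2^{-m}$. Then $V=\sum_mc_mW_m$ is smooth, and has the required properties by (6). □

If (a) holds, Lemma 7 shows that there are no recurrent points and no neutral sets. Proposition 8 then gives an energy, which proves (d).

### 5.3 Decrease of the energy along continuous trajectories

In this subsection $V$ is an energy for $F$ on $K$, and $y:[a,b]\to K$ is admissible.

Suppose that $F_j(y(t_0))\ne0$, and let $g=\nabla_jV(y(t_0))$. There are $c>0$ and a neighborhood of $t_0$ on which $|\nabla_jV(y)-g|\le c$ and $\langle g+v,F_j(y)\rangle>0$ for all $|v|\le2c$. By (2), every increment of $y_j$ in this neighborhood satisfies $\langle g,\Delta y_j\rangle\le-2c|\Delta y_j|$.

Consequently, if $F_j(y)$ does not vanish on $[a,b]$, then $y_j$ has bounded variation and

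$$D_j(t)=\int_a^t\langle\nabla_jV(y),dy_j\rangle$$

is nonincreasing. Moreover, $D_j$ is constant only if $y_j$ is constant.

The other coordinates may have infinite variation, so the chain rule is not available. The following substitute fails for $C^1$ functions, which can be nonconstant on an arc of critical points [19]. Its proof adapts the dimension reduction used for the Morse–Sard theorem [14,16].

**Lemma 9** *Let $J$ be a set of coordinates such that $F_j(y)$ does not vanish on $[a,b]$ for $j\in J$. Then $\phi_J=V(y)-\sum_{j\in J}D_j$ is nonincreasing. In particular, $V(y)$ is nonincreasing.*

**PROOF.** We use downward induction on $|J|$, for all admissible trajectories at once. Write $\phi=\phi_J$, and let $I$ be the complement of $J$. Let $P$ be the set of times in $(a,b)$ having no neighborhood on which $\phi$ is nonincreasing. It is closed in $(a,b)$, and we must show that it is empty.

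If $F_i(y(t))\ne0$ for some $i\in I$, then near $t$ the function $\phi$ equals $\phi_{J\cup\{i\}}+D_i$ up to a constant. By induction, $t\notin P$. Therefore

$$\nabla_IV=0\quad\text{on }y(P). \tag{7}$$

This is vacuous when $I=\emptyset$, so the argument below also covers the base case.

Suppose that $P\ne\emptyset$. A *portion* is a nonempty set $Q=P\cap S$, where $S\subset(a,b)$ is an open interval. Among all pairs consisting of a portion $Q$ and a smooth embedded submanifold $M\supset y(Q)$ of $\mathbb R^d$, choose one with $m=\dim M$ minimal. Shrinking $Q$ and $M$ preserves minimality, so we may work in a single chart.

**Claim 1:** If a smooth function on $M$ vanishes on $y(Q)$, then so do all its partial derivatives in the chart.

Indeed, if its differential were nonzero at $y(t)$ with $t\in Q$, its zero set near $y(t)$ would be a submanifold of dimension $m-1$. By continuity of $y$, this submanifold would contain the image of a smaller portion, contradicting minimality. Repeating the argument gives the higher derivatives.

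**Claim 2:** After shrinking $Q$, there is a constant $C$ such that, for all $p,p'\in y(Q)$,

$$\big|V(p')-V(p)-\langle\nabla_JV(p'),p_J'-p_J\rangle\big|\le C|p_J'-p_J|^2+C|p'-p|^{d+1}. \tag{8}$$

Let $\ell$ be the largest rank, at points of $y(Q)$, of the map $x\mapsto x_J$ restricted to $M$. Near a point where it is attained, choose a chart $(u,v)\in\mathbb R^\ell\times\mathbb R^{m-\ell}$ in which $u$ consists of $\ell$ scalar entries of $x_J$. Shrink $Q$ so that $y(Q)$ lies in a compact cube of this chart. On that cube, chart distances and Euclidean distances are comparable.

By maximality of $\ell$, we have $\partial_vx_J=0$ on $y(Q)$. Together with (7), this gives $\partial_vV=0$ on $y(Q)$. By Claim 1, both vanish there to infinite order. Write $p=(u,v)$ and $p'=(u',v')$, and let $q\in M$ have chart coordinates $(u,v')$. Taylor's formula at $p$ gives

$$|q_J-p_J|+|V(q)-V(p)|=O(|p'-p|^{d+1}).$$

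Also $|p'-q|=O(|u'-u|)=O(|p_J'-p_J|)$. Expanding $V$ in $\mathbb R^d$ at $p'$ and using (7), we get

$$V(p')-V(q)=\langle\nabla_JV(p'),p_J'-q_J\rangle+O(|p_J'-p_J|^2).$$

These estimates are uniform on the cube, and together they prove (8).

Now let $\tau(t)$ be the variation of $y_J$ on $[a,t]$. By (8) and the uniform continuity of $y$ and $\nabla V(y)$, there is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for $s\le t$ in $Q$,

$$\phi(t)-\phi(s)\le\omega(t-s)\big(\tau(t)-\tau(s)\big)+C|y(t)-y(s)|^{d+1}. \tag{9}$$

It remains to remove the last term. Fix any $s<t$ in $S$, where $Q=P\cap S$, and cover $K$ by $O(\zeta^{-d})$ closed cubes of side $\zeta$. Move from time $s$ to time $t$ by repeating the following steps until $t$ is reached.

1. Advance to the first remaining time in $P\cap[s,t]$, or to $t$ if there is none. This does not increase $\phi$.
2. Choose a cube containing the current point. Advance to the last time in $P\cap[s,t]$ at which $y$ lies in that cube, and bound the increase of $\phi$ by (9).
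3. Advance by a positive time so small that $\phi$ increases by at most $\zeta^{d+1}$.

No cube is chosen twice. The procedure therefore ends, and gives

$$\phi(t)-\phi(s)\le\omega(t-s)\big(\tau(t)-\tau(s)\big)+O(\zeta^{-d}\zeta^{d+1}).$$

Let $\zeta\to0$. Summing the resulting inequality over finer and finer partitions of $[s,t]$ gives $\phi(t)\le\phi(s)$. Thus $\phi$ is nonincreasing on $S$, contradicting $Q\ne\emptyset$. □

The next proof borrows from [8,9] the device of choosing a point where the fewest entries of the field vanish.

**Lemma 10** *If there is no neutral set and $y$ is not constant, then $V(y(b))<V(y(a))$.*

**PROOF.** Otherwise $V(y)$ is constant by Lemma 9. On any compact interval where $F_j(y)\neq0$, both $D_j$ and $V(y)-D_j$ are nonincreasing. Hence $D_j$, and with it $y_j$, is constant there.

Choose a point $\bar y$ of the trajectory for which $J=\{j:F_j(\bar y)\ne0\}$ has the largest size. There is a time $t_0$ with $y(t_0)=\bar y$ near which $y$ is not constant. On a small interval around $t_0$ in $[a,b]$, the $F_j(y)$ with $j\in J$ remain nonzero, so $y_J$ is constant. By maximality of $|J|$, all other $F_i(y)$ vanish there. The image of this interval is a neutral set, a contradiction. □

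### 5.4 Uniform bounds on fluctuations

A *vanishing sequence* is a sequence of $\epsilon_k$-admissible trajectories $y^k$ on nondegenerate compact intervals, with $\epsilon_k\to0$. It is *tame* if $\sup_kN_\delta(y^k)<\infty$ for every $\delta>0$. Condition (c) says precisely that every vanishing sequence is tame.

We first record a standard compactness criterion for curves; compare [1].

**Lemma 11** *After increasing reparametrizations on $[0,1]$, a tame vanishing sequence has a subsequence converging uniformly to an admissible trajectory.*

**PROOF.** For $m\ge1$, cut $y^k$ into successive pieces of diameter $2^{-m}$, the last possibly smaller. Their number is at most some $M_m$ independent of $k$. Let $\theta_{k,m}$ be the increasing piecewise affine bijection onto $[0,1]$ that gives these pieces equal lengths, and put $\theta_k=\sum_m2^{-m}\theta_{k,m}$.

If $0\le\theta_k(t)-\theta_k(s)<2^{-m}/M_m$, then $[s,t]$ contains no whole piece, so $|y^k(t)-y^k(s)|\le2^{1-m}$. The Arzelà–Ascoli theorem thus applies to $y^k\circ\theta_k^{-1}$. The limit is admissible because a strict inequality on a compact interval in (2) persists under small uniform perturbations. □

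Let $Z=\{x\in K:F(x)=0\}$, with the convention that distances to the empty set are infinite. A *slice* is the system with $n-1$ coordinates obtained by fixing one coordinate $x_j=\bar x_j$: its field is $(F_i)_{i\ne j}$ and its compact set is $K\cap\{x_j=\bar x_j\}$. A system with no coordinates satisfies (c) trivially.

**Lemma 12** *Suppose that every slice satisfies (c). For every $r>0$ there is $\rho(r)>0$ such that a vanishing sequence is tame whenever its trajectories have diameter at most $\rho(r)$ and stay at distance at least $r$ from $Z$.*

**PROOF.** Choose $c>0$ such that $\max_j|F_j|\ge3c$ at all points of $K$ at distance at least $r$ from $Z$. Choose $\rho=\rho(r)$ such that $|F(x')-F(x)|\le c$ whenever $x\in K$ and $|x'-x|\le2\rho$.

Suppose that such a sequence is not tame. Passing to a subsequence, $N_\delta(y^k)\to\infty$ for some $\delta$, and the starting points converge to some $p\in K$ with $|F_j(p)|\ge3c$ for some $j$. Take a basis of $\mathbb R^{d_j}$ consisting of unit vectors $\sigma$ with $\langle\sigma,F_j(p)\rangle>2c$. For large $k$, each of them satisfies $\langle\sigma,F_j(y^k)\rangle>c$ at all times. By (2), the function $\langle\sigma,y_j^k\rangle$ stays within $\epsilon_k$ of its running minimum, and this minimum decreases by at most $\rho$ in total.

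Split the time interval into $L_k=\lfloor N_\delta(y^k)^{1/2}\rfloor$ parts, each containing at least $L_k$ of the $\delta$-fluctuations. On one of these parts, the $d_j$ running minima together decrease by at most $d_j\rho/L_k$. Restrict $y^k$ to that part. The oscillation of $y_j^k$ now tends to zero, so along a subsequence $y_j^k$ converges uniformly to a constant $\bar x_j$.

Delete coordinate $j$. By compactness of $K$ and uniform continuity of $F$ near $K$, we obtain a vanishing sequence for the slice $x_j=\bar x_j$. Its number of $\delta/2$-fluctuations tends to infinity, a contradiction. □

The following proposition completes the proof of Theorem 1. The use of regular values as barriers follows [2].

**Proposition 13** *Suppose that (d) holds with energy $V$. Then (c) holds. Moreover, if $\alpha<\alpha'$ and $[\alpha,\alpha']\cap V(Z)=\emptyset$, then for small $\epsilon>0$ no $\epsilon$-admissible trajectory goes from $\{V\le\alpha\}$ to $\{V\ge\alpha'\}$.*

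**PROOF.** We use induction on $n$. Slices inherit (d), so they satisfy (c) and Lemma 12 applies. All values of $\epsilon$ below are less than $1$.

**Claim 3:** For $r>0$ and $0<\eta\le\rho(r)$, there are $\kappa,\epsilon>0$ with the following property. Every $\epsilon$-admissible trajectory on an interval $[s,t]$ that has diameter $\eta$ and stays at distance at least $r$ from $Z$ satisfies $V(y(t))\le V(y(s))-\kappa$.

Otherwise there is a vanishing sequence of such trajectories along which $V$ drops by less than $1/k$. By Lemmas 12 and 11, it has an admissible limit of diameter $\eta$ whose final energy is at least its initial energy. This contradicts Lemma 10.

We now prove the second assertion. Call an interval $[\alpha,\alpha']$ as in the statement a *gap*. A trajectory crossing it upward has a part on which $V$ goes from $\alpha$ to $\alpha'$ while remaining in $[\alpha,\alpha']$. The closed set $V^{-1}([\alpha,\alpha'])$ is at distance at least some $r>0$ from $Z$. Choose $\eta\le\rho(r)$ so that $V$ varies by less than $\alpha'-\alpha$ on subsets of $K^1$ of diameter at most $\eta$, and take $\epsilon$ from Claim 3.

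Cut this part into successive pieces of diameter $\eta$, the last possibly smaller. All pieces but the last decrease $V$, and the last increases it by less than $\alpha'-\alpha$. An upward crossing is therefore impossible.

To prove (c), fix $\delta>0$. There is $r>0$ such that every compact connected set of diameter at least $\delta$ contains a point at distance at least $2r$ from $Z$. Otherwise, a Hausdorff limit of such sets would be a connected subset of $Z$ of diameter at least $\delta$, which is neutral.

Let $\eta=\min(r,\rho(r),\delta)$, and take $\kappa,\epsilon$ from Claim 3. Every $\delta$-fluctuation of an $\epsilon$-admissible trajectory contains a piece of diameter $\eta$ through such a point. This piece stays at distance at least $r$ from $Z$, so $V$ drops by at least $\kappa$ along it.

Since $\nabla V=0$ on $Z$ and $V$ is $C^\infty$, the compact set $V(Z)$ has measure zero by Sard's theorem [16]. We can therefore choose finitely many gaps, say $N$, such that every subinterval of $[\inf_{K^1}V,\sup_{K^1}V]$ of length $\kappa$ contains one. During each $\delta$-fluctuation, one of these gaps is crossed downward. After reducing $\epsilon$, none of them can be crossed upward, so none is crossed downward twice. Hence $N_\delta(y)\le N$. □

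## 6 Proofs of Theorems 2 and 3

### 6.1 Error-free trajectories

**PROOF of Theorem 2.** If there is an energy, then (d) holds, and (c) gives both limits.

Conversely, suppose that both limits always exist. We prove (c) by induction on $n$ and, for fixed $n$, on the finite number $|Z|$. The hypotheses pass to slices and to compact subsets of $K$. In particular, Lemma 12 applies.

We will use the following extraction. Suppose that the trajectories of a vanishing sequence contain more and more consecutive pieces, and that for each $m$ the $m$th pieces form a tame sequence. By Lemma 11 and a diagonal argument, all these pieces converge along one subsequence. Their limits concatenate to an admissible trajectory.

First let $Z=\emptyset$. Cut each trajectory of a vanishing sequence into pieces of diameter $\rho(1)$, the last possibly smaller. If the number of pieces is bounded, the sequence is tame by Lemma 12. Otherwise, extraction yields an admissible trajectory on $[0,\infty)$ with infinitely many $\rho(1)$-fluctuations. Extended by a constant to negative times, it contradicts the hypothesis.

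Now let $z\in Z$. By induction, (c) holds on $K\setminus B(z,r)$ for every $r>0$. Hence a vanishing sequence that stays a fixed positive distance from $z$ is tame.

Suppose that $N_\delta(y^k)\to\infty$ for some vanishing sequence. Split each trajectory into three consecutive parts, each with a number of $\delta$-fluctuations tending to infinity. The distances from $z$ to the first and third parts must tend to zero. The middle part contains a time $t_0^k$ with $|y^k(t_0^k)-z|\ge\delta/2$.

For $m\ge1$ and large $k$, let $t_m^k$ be the first time after $t_0^k$, and $t_{-m}^k$ the last time before it, at which $|y^k-z|=2^{-m-1}\delta$. For each $m\in\mathbb Z$, the restrictions to $[t_m^k,t_{m+1}^k]$ stay away from $z$ and so form a tame sequence. Extraction in both directions gives an admissible $y:\mathbb R\to K$ with $y(0)\ne z$ and $y(\pm m)\to z$ as $m\to\infty$.

By hypothesis, $y(t)\to z$ as $t\to\pm\infty$. Reparametrizing on a bounded interval and adding the endpoints, we obtain a nonconstant admissible loop. Repeating it periodically contradicts the hypothesis. □

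### 6.2 Perturbations of the field

**PROOF of Theorem 3.** (i) Suppose that $G^k\to F$ in the $C^1$ norm on $U$, and that each $G^k$ has a nonconvergent asymptotically admissible trajectory $y^k$. Let $\Omega_k\subset K$ be its set of accumulation points, and let $r_k>0$ be the diameter of $\Omega_k$. Suitable tails of the $y^k$ are $\epsilon_k$-admissible for $F$ with $\epsilon_k\to0$, and they have infinitely many $r_k/2$-fluctuations. By (c), $r_k\to0$.

Choose $p^k\in\Omega_k$. Along a subsequence, $p^k\to p$, and the nonempty set $I$ of coordinates of $y^k$ that do not converge is independent of $k$. For large $k$, the $G^k$ have a common Lipschitz constant $\Lambda$ near $p$, and a tail of $y^k$ lies in $B(p^k,2r_k)$.

We claim that $|G_i^k(p^k)|\le2\Lambda r_k$ for $i\in I$. Otherwise there is a basis of unit vectors $\sigma$ for which $\langle\sigma,G_i^k(y^k)\rangle$ is bounded below by a positive constant on that tail. Asymptotic admissibility then gives $\limsup_t\langle\sigma,y_i^k\rangle\le\liminf_t\langle\sigma,y_i^k\rangle$ for each of them. So $y_i^k$ converges, contrary to $i\in I$.

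It follows that $F_I(p)=0$ and that, along a subsequence, $G_I^k(p^k)/r_k$ tends to some $b$. The matrix $A=\frac{\partial F_I}{\partial x_I}(p)$ is convergent by hypothesis, hence invertible. Set

$$w^k=\frac{y_I^k-p_I^k}{r_k}+A^{-1}b.$$

The coordinates of $y^k$ outside $I$ converge to those of $p^k$. Restrict $y^k$ to a tail in $B(p^k,2r_k)$ on which these coordinates are within $r_k/k$ of their limits, and on which $y^k$ is $r_k/k$-admissible for $G^k$. Since $DG^k-DF(p)$ tends to zero uniformly on $B(p^k,2r_k)$, we have, uniformly on these tails,

$$G_I^k(y^k)/r_k=Aw^k+o(1)\qquad(k\to\infty).$$

Thus the $w^k$ are $o(1)$-admissible for $A$ on a fixed ball. Each has infinitely many $1/2$-fluctuations, which contradicts (c) for $A$.

(ii) Let $A=\frac{\partial F_I}{\partial x_I}(p)$ be the subsystem in question. Take a smooth compactly supported $\chi$ equal to $1$ near the origin, and put

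$$G^r(x)=F(x)+\chi\Big(\frac{x-p}{r}\Big)\big(F(p)+DF(p)(x-p)-F(x)\big).$$

Then $G^r\to F$ in $C^1$ as $r\to0$. Near $p$, with the coordinates outside $I$ held at their values in $p$, we have $G_I^r(x)=A(x_I-p_I)$. Take a nonconvergent asymptotically admissible trajectory of $A$, scale it down and translate it to $p$, keeping the other coordinates fixed. Since $p$ is interior to $K$, this gives a nonconvergent asymptotically admissible trajectory of $G^r$. □

## 7 Conclusions and Open Research Directions

Coordinate-wise energy decrease was introduced in [8,9] as a sufficient condition for convergence. On a compact set it is also necessary for robust convergence, and neutral sets are the only other obstruction. Under the nondegeneracy condition of Corollary 4, an energy survives small violations of reciprocity. Several questions remain.

*Computable energies:* Our construction is not effective. We do not know whether a polynomial field satisfying the hypotheses of Theorem 3(i) always has a polynomial energy. The absence of algebraic stability criteria for linear desynchronized systems [12] suggests that its degree could not be bounded in advance.

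*Convergence along neutral sets:* The translation-invariant systems of [8] have neutral lines, and their convergence relies on exact, strict decrease. Theorem 1 shows that it cannot withstand arbitrary vanishing errors, and Example 2 shows that strict decrease is not sufficient in general. Our results do not characterize this more fragile kind of convergence.
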